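# MATCHING THE BEST DECREASING SMOOTHING POLICY ON A PARTIAL ORDER: A CROSS-VALIDATION APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthonormal expansion estimator of a density damps each empirical coefficient by a multiplier. Let the terms be partially ordered, and let $R^*$ be the least mean integrated squared error over all multipliers that decrease along the order. We determine the orders for which, for every $\varepsilon>0$, some estimator has risk at most $(1+\varepsilon)R^*+D(\varepsilon)/n$. They are exactly the orders in which a lower set of $k$ terms has $o(k)$ maximal terms. Whenever any estimator succeeds, cross-validation with slightly inflated variances does. We assume a uniformly bounded system, at most $n/\log n$ terms, and a bounded density under which the basis functions have second moments bounded below.

For trigonometric expansions in $d$ variables, a polynomially small $R^*$ can be matched to first order if and only if $d=o(\log n)$. For fixed $d\ge2$ and $nR^*$ at most of order $n^{d/(d+1)}$, the optimal remainder is $(nR^*)^{1-1/d}/n$ up to logarithms. For binary variables ranked by importance, the remainder does not depend on the number of variables.

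## 1. Introduction

### 1.1 A Review of Decreasing Smoothing Policies

Watson (1969) studied density estimators of the form $1+\sum_r\alpha_r\bar\phi_r\phi_r$, where $\bar\phi_r$ is the sample mean of the orthonormal function $\phi_r$. The sequence $\alpha$ is called a smoothing policy. Rossi (1988), in work begun with Brunk, proposed to cross-validate over all decreasing policies. He showed that the solution is an isotonic regression, that it selects its own number of terms, and that it is consistent for densities with a finite expansion.

For terms arranged in a sequence, the comparison with the best decreasing policy has since been studied closely. Beran and Dümbgen (1998) and Ma, Foster, and Stine (2015) minimize an unbiased risk estimate in sequence models. Cavalier and Tsybakov (2001) match the best decreasing policy by a penalized Stein rule on prescribed blocks. Rigollet (2006) and Efromovich (2008) give blockwise results for densities. Dalelane (2005) proves an oracle inequality with leading constant tending to one for cross-validation over univariate kernels with decreasing Fourier transform.

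### 1.2 Smoothing in Several Variables

With several variables the terms have no natural sequence. Any listing of the frequencies already decides which variables are smooth and which interactions matter. Only a partial order is given in advance.

The policies that decrease in each frequency coordinate include Gaussian product kernels with every bandwidth vector. They also include the minimax filters for isotropic, anisotropic and mixed smoothness, and all hierarchical truncations. An estimator that matches the best such policy adapts to all of these structures at once, with no loss in the constant.

Efromovich (2000) obtains sharp adaptation to multivariate smoothness classes in fixed dimension. Beran and Dümbgen (2010) treat multipliers that decrease along the rows and columns of a two-way layout, with an error governed by the size of the whole array. Peng (2026) gives optimal worst-case rates for convex aggregation of affine estimators in regression, without reference to an order.

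Chatterjee, Guntuboyina, and Sen (2018) and Han, Wang, Chatterjee, and Samworth (2019) study multivariate isotonic regression. The role of antichains and the exponents $1-1/d$ and $1-2/d$ appear in the latter paper. There the signal itself is monotone, whereas here the coefficients of the density are arbitrary. To my knowledge, the orders for which the best policy can be matched have not been characterized before.

### 1.3 A Preview of the Results

The results assume a uniformly bounded system, at most $n/\log n$ terms, and a bounded density under which the basis functions have second moments bounded below. The last condition is automatic for trigonometric and Walsh functions.

[1] The best policy can be matched with every leading constant $1+\varepsilon$, and a remainder $D(\varepsilon)/n$, if and only if lower sets of size $k$ have $o(k)$ maximal elements. Cross-validation with inflated variances then suffices (Theorem 3.3).

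[2] For trigonometric expansions in $d$ variables, on the class where the best risk is at most $n^{-\beta}$ with $0<\beta<1$, an excess risk $o(n^{-\beta})$ is possible if and only if $d=o(\log n)$ (Theorem 4.2).

[3] For fixed $d\ge2$, a fully data-based policy has leading constant one and remainder $(1+nR^*)^{1-1/d}/n$, up to logarithms. No estimator improves this order in the range $nR^*\le cn^{d/(d+1)}$. Unmodified cross-validation attains the bound for $d=2$ and fails for $d\ge3$ (Theorem 4.3).

[4] For binary variables ranked by importance, the remainder in [1] is free of the dimension (Theorem 5.1).

For a general order the upper and lower bounds differ in their dependence on $\varepsilon$, and the powers of $\log n$ in [3] are not claimed to be optimal. The three longer proofs are in the appendices.

## 2. Cross-validation on a Partial Order

### 2.1 The Setting

Let $X_1,\dots,X_n$, $n\ge3$, be a random sample from a density $f$ with respect to a probability measure $\nu$. Norms are those of $L^2(\nu)$. Let $(P,\preceq)$ be a partially ordered set with $m\ge1$ elements. Let $\{\phi_r:r\in P\}$ be orthonormal and orthogonal to the constants. It is assumed throughout that

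$$|\phi_r|\le a,\qquad m\log n\le n,\qquad f\in\mathcal F:=\Big\{f: f\le B,\ \int\phi_r^2f\,d\nu\ge b\ \text{ for all } r\Big\}.\tag{2.1.1}$$

Here $0<b\le1/2$ and $B\ge3/2$, so $\mathcal F$ contains every density with values in $[1/2,3/2]$. The letters $K$ and $c$ denote positive constants that depend only on $a,b,B$ and may change from line to line.

A set $J\subset P$ is a *lower set* if $r\preceq s\in J$ implies $r\in J$. Its set of maximal elements is $\max J$. Put

$$\omega(\eta):=\max_{J\text{ lower}}\big(|\max J|-\eta|J|\big).$$

A singleton shows that $\omega(\eta)\ge1-\eta$. For a vector $x$ and $H\subset P$, write $x(H):=\sum_{r\in H}x_r$.

A *policy* is a function $\alpha:P\to[0,1]$ with $\alpha_r\ge\alpha_s$ whenever $r\preceq s$. Its level sets $I_t:=\{r:\alpha_r>t\}$ are lower sets. It determines the estimate $\hat f_\alpha:=1+\sum_r\alpha_r\bar\phi_r\phi_r$, with error $\mathrm{ISE}(\alpha):=\|\hat f_\alpha-f\|^2$. The estimate may be projected onto the set of densities without increasing this error.

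Let $\gamma_r$ and $\sigma_r^2$ be the mean and variance of $\phi_r(X_1)$. A fixed policy has risk

$$R(\alpha)=\sum_r\Big[(1-\alpha_r)^2\gamma_r^2+\frac{\alpha_r^2\sigma_r^2}{n}\Big]+\Big\|f-1-\sum_r\gamma_r\phi_r\Big\|^2 .$$

Let $\alpha^*$ minimize $R$, and set $R^*:=R(\alpha^*)$ and $N:=nR^*$. The expected squared error of an arbitrary estimator is denoted by MISE.

### 2.2 The Cross-validation Policies

Let $nV_r$ be the unbiased sample variance of $\phi_r(X_i)$, and let $S_r:=\bar\phi_r^2-V_r$. Note that $0\le nV_r\le2a^2$. Rossi's $A_2$ cross-validation objective function is

$$A_2(\alpha):=\sum_r\big(\alpha_r^2\bar\phi_r^2-2\alpha_rS_r\big).$$

For $0\le\varepsilon\le1$, let $\hat\alpha^\varepsilon$ be a measurable minimizer over all policies of

$$A_2(\alpha)+2\varepsilon\sum_r\alpha_rV_r .\tag{2.2.1}$$

This multiplies each variance estimate by $1+\varepsilon$, as Cavalier and Tsybakov (2001) do on prescribed blocks.

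When no $\bar\phi_r$ vanishes, $\hat\alpha^0$ is the positive part of the decreasing isotonic regression of $S_r/\bar\phi_r^2$ with weights $\bar\phi_r^2$ (Barlow et al., 1972), and

$$\hat\alpha^\varepsilon=[(1+\varepsilon)\hat\alpha^0-\varepsilon]_+ .$$

It can be computed in time polynomial in $m$ for every order (Spouge, Wan, and Wilbur, 2003).

**LEMMA 2.1**

Let $\alpha=\hat\alpha^\varepsilon$. For every $t\in[0,1)$ and every lower set $I'\supset I_t$,

$$\sum_r\alpha_r(1-\alpha_r)\bar\phi_r^2\le(1+\varepsilon)\sum_r\alpha_rV_r,\tag{2.2.2}$$

$$(1-t)\,\bar\phi^2(I'\setminus I_t)\le(1+\varepsilon)\,V(I'\setminus I_t).\tag{2.2.3}$$

**PROOF**

If $\alpha+sh$ is a policy for all small $s>0$, differentiating (2.2.1) gives
$$\sum_rh_r\big[(1-\alpha_r)\bar\phi_r^2-(1+\varepsilon)V_r\big]\le0 .$$
For (2.2.2) take $h_r=\alpha_r1\{\alpha_r<1\}$ and use $V_r\ge0$. For (2.2.3) take $h$ to be the indicator of $I'\setminus I_t$, on which $1-\alpha_r\ge1-t$. ∎

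### 2.3 The Cross-validatory Statistics

Put $\psi_r:=\phi_r-\gamma_r$ and define the centered variables

$$u_r:=\frac1{n-1}\sum_{i\ne j}\psi_r(X_i)\psi_r(X_j),\qquad v_r:=\frac1n\sum_i\psi_r(X_i)^2-\sigma_r^2,\qquad y_r:=\gamma_r\sum_i\psi_r(X_i).$$

Expanding the squares gives

$$n(\bar\phi_r-\gamma_r)^2=\sigma_r^2+v_r+(1-\tfrac1n)u_r,\qquad nS_r=n\gamma_r^2+2y_r+u_r,\qquad nV_r=\sigma_r^2+v_r-\tfrac1nu_r .\tag{2.3.1}$$

For a policy $\alpha$ define

$$\mathcal E(\alpha):=n\max\{\mathrm{ISE}(\alpha),R(\alpha)\},\qquad Q(\alpha):=\sum_r\alpha_r\sigma_r^2,$$

$$Z(\alpha):=\int_0^1\big(|u(I_t)|+|v(I_t)|+|y(P\setminus I_t)|\big)\,dt,$$

$$C_\varepsilon(\alpha):=n\Big[A_2(\alpha)+2\varepsilon\sum_r\alpha_rV_r+\|f-1\|^2\Big]+2y(P).$$

Note that $\hat\alpha^\varepsilon$ minimizes $C_\varepsilon$. Since $\sigma_r^2\ge b-\gamma_r^2$ and $\sum\gamma_r^2\le B$,

$$b\sum_r\alpha_r\le Q(\alpha)+B,\qquad b\sum_r\alpha_r^2\le nR(\alpha)+B.\tag{2.3.2}$$

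**LEMMA 2.2**

For every policy $\alpha$ and $0\le\varepsilon\le1$,

$$\mathcal E(\alpha)+2\varepsilon Q(\alpha)\le C_\varepsilon(\alpha)+6Z(\alpha),\qquad\text{and}\qquad E\,C_\varepsilon(\alpha^*)\le(1+2\varepsilon)N .$$

**PROOF**

By (2.3.1),

$$n\,\mathrm{ISE}-nR=\sum\alpha_r^2\big[v_r+(1-\tfrac1n)u_r\big]-2\sum\alpha_r(1-\alpha_r)y_r,$$

$$C_0-n\,\mathrm{ISE}=-2\sum\alpha_ru_r+2\sum(1-\alpha_r)y_r,\qquad n\sum\alpha_rV_r-Q=\sum\alpha_r(v_r-u_r/n).$$

The numbers $\alpha_r$ and $\alpha_r^2$ are the integrals of $1\{r\in I_t\}$ against $dt$ and $2t\,dt$. The numbers $1-\alpha_r$ and $\alpha_r(1-\alpha_r)$ are the integrals of $1\{r\notin I_t\}$ against $dt$ and $(2t-1)dt$. Hence the three displayed differences are bounded in absolute value by $2Z$, $2Z$ and $Z$. This proves the first inequality.

The same identities give $E\,C_\varepsilon(\alpha^*)=N+2\varepsilon Q(\alpha^*)$, so it remains to show that $Q(\alpha^*)\le N$. Let $H=\{r:\alpha_r^*=t\}$. If $0<t<1$, this common value can be moved in either direction, so $(1-t)n\gamma^2(H)=t\sigma^2(H)$. Thus $H$ contributes $t\sigma^2(H)$ to $N$. If $t$ is $0$ or $1$, it contributes at least that much. ∎

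The next lemma allows sums over exponentially many sets to be bounded as if the coefficients were independent and Gaussian.

**LEMMA 2.3**

Let $\zeta$ be one of $u,v,y$. Put $s(H):=|H|$ in the first two cases and $s(H):=n\gamma^2(H)$ in the third. For any family $\mathcal H$ of subsets of $P$, any numbers $x_H\ge0$, and $0<\lambda\le1$,

$$E\max_{H\in\mathcal H}\Big[|\zeta(H)|-\lambda s(H)-\frac{Kx_H}{\lambda}\Big]_+\le\frac K\lambda\sum_{H\in\mathcal H}e^{-x_H}+Kn^{-12}.$$

**PROOF**

See Appendix 1. ∎

## 3. The Orders That Can Be Cross-validated

### 3.1 An Upper Bound for Every Order

**THEOREM 3.1**

Assume (2.1.1). For $0<\varepsilon\le1$,

$$\mathrm{MISE}(\hat\alpha^\varepsilon)\le(1+5\varepsilon)R^*+\frac{K\log(e/\varepsilon)}{\varepsilon n}\;\omega\!\Big(\frac{c\,\varepsilon^2}{\log(e/\varepsilon)}\Big).$$

**PROOF**

The lower sets are first given weights, in the manner of Barron, Birgé, and Massart (1999). Fix $0<\eta\le1/2$ and write $\omega=\omega(\eta)$. For a lower set $I$, let $\partial I$ be the set of minimal elements of $P\setminus I$.

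Mark the elements of $P$ independently with probability $\eta$. The elements $r$ such that no $s\preceq r$ is marked form a lower set. It equals $I$ with probability
$$e^{-x_I}:=(1-\eta)^{|I|}\eta^{|\partial I|},$$
and therefore $\sum_Ie^{-x_I}=1$.

The set $I\cup\partial I$ is a lower set in which every element of $\partial I$ is maximal. Hence $|\partial I|\le\omega+\eta(|I|+|\partial I|)$, so $|\partial I|\le2\omega+2\eta|I|$ and

$$x_I\le2\eta\log(e/\eta)\,|I|+2\omega\log(1/\eta).$$

Suppose that $\eta\log(e/\eta)\le\lambda^2\le1$. Apply Lemma 2.3 with the weights $x_I$, to the lower sets for $u$ and $v$ and to their complements for $y$. Integrating over $t$ gives, for all policies simultaneously,

$$Z(\alpha)\le K\lambda\Big[\sum\alpha_r+n\sum(1-\alpha_r)\gamma_r^2\Big]+\frac{K\omega\log(1/\eta)}\lambda+T,\tag{3.1.1}$$

where $T\ge0$ and $ET\le K/\lambda$.

Now let $\alpha=\hat\alpha^\varepsilon$. Write $1-\alpha_r=(1-\alpha_r)^2+\alpha_r(1-\alpha_r)$, and note that $n\gamma_r^2\le n\bar\phi_r^2-2y_r$. Then (2.2.2) and the bounds in the proof of Lemma 2.2 give

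$$n\sum(1-\alpha_r)\gamma_r^2\le\mathcal E+2n\sum\alpha_rV_r+2Z\le\mathcal E+2Q+4Z .$$

By this and (2.3.2), the first term on the right of (3.1.1) is at most $K_1\lambda(\mathcal E+Q+Z+1)$ for a constant $K_1\ge1$.

Take $\lambda=\varepsilon/(24K_1)$. The condition on $\eta$ then holds for $\eta=c\varepsilon^2/\log(e/\varepsilon)$ with $c$ small. Moving the multiple of $Z$ to the left of (3.1.1), and recalling that $\omega\ge1/2$, yields

$$6Z\le\tfrac\varepsilon2(\mathcal E+Q)+\Delta,\qquad \Delta\ge0,\qquad E\Delta\le K\omega\,\varepsilon^{-1}\log(e/\varepsilon).$$

Since $C_\varepsilon(\hat\alpha^\varepsilon)\le C_\varepsilon(\alpha^*)$, Lemma 2.2 gives
$$(1-\varepsilon/2)\,E\mathcal E\le(1+2\varepsilon)N+E\Delta .$$
Finally, $(1+2\varepsilon)/(1-\varepsilon/2)\le1+5\varepsilon$. ∎

### 3.2 A Lower Bound for Every Estimator

A policy may keep or drop the maximal terms of a lower set one at a time. The best policy does so with knowledge of the true coefficients, and no estimator can reproduce these decisions.

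**THEOREM 3.2**

Assume (2.1.1). Let $J$ be a lower set with $k\ge1$ elements, $w$ of them maximal, and suppose that $k^2\le cnw$. For every estimator there is a density with $1/2\le f\le3/2$ for which

$$R^*\le\frac{40k}n\qquad\text{and}\qquad\mathrm{MISE}\ge R^*+\frac w{40n}.$$

**PROOF**

See Appendix 2. ∎

### 3.3 The Characterization

Let $P_\infty$ be a countable order in which each element has finitely many predecessors. Let it index an orthonormal system that is orthogonal to the constants and bounded by $a$. Put

$$w(k):=\max\{|\max J|: J\text{ a lower set of }P_\infty,\ |J|\le k\}.$$

Call $(n,P)$ *admissible* if $n\ge3$ and $P$ is a nonempty lower set of $P_\infty$ with $|P|\log n\le n$.

**THEOREM 3.3**

The following are equivalent.

(i) $w(k)/k\to0$.

(ii) For every $\varepsilon\in(0,1]$ there is $D<\infty$ such that, for every admissible $(n,P)$, the policy $\hat\alpha^{\varepsilon/5}$ satisfies

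$$\mathrm{MISE}\le(1+\varepsilon)R^*+D/n\qquad\text{for all }f\in\mathcal F.\tag{3.3.1}$$

(iii) For every $\varepsilon\in(0,1]$ there is $D<\infty$ such that, for every admissible $(n,P)$, some estimator satisfies (3.3.1).

**PROOF**

Under (i), $\sup_k[w(k)-\eta k]$ is finite for each $\eta>0$, and it bounds $\omega(\eta)$ for every $P$. Thus Theorem 3.1 gives (ii). Clearly (ii) implies (iii).

If (i) fails, there are $\delta>0$ and arbitrarily large finite lower sets $J$ with $|\max J|\ge\delta|J|$. Take $P=J$, with $n$ so large that Theorem 3.2 applies. Then (3.3.1) forces $D\ge(\delta/40-40\varepsilon)|J|$. For $\varepsilon<\delta/1600$ no finite $D$ suffices. ∎

### 3.4 The Need for Inflated Variances

**THEOREM 3.4**

Assume (2.1.1) and let $f\equiv1$, so that $R^*=0$. If $P$ contains a lower set $J$ with $k\ge1$ elements, $w$ of them maximal, then
$$\mathrm{MISE}(\hat\alpha^0)\ge\frac{c\,w^2}{kn}.$$

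**PROOF**

For $\alpha=\hat\alpha^0$, inequality (2.2.2) says that $\sum\alpha_rS_r\le\sum\alpha_r^2\bar\phi_r^2=\mathrm{ISE}(\alpha)$. Hence $\mathrm{ISE}(\alpha)\ge-A_2(\alpha)$.

Remove from $J$ the maximal elements with $S_r<0$, and call the resulting lower set $I$. Comparison with the policy $t1_I$, $0\le t\le1$, gives

$$\mathrm{ISE}(\hat\alpha^0)\ge2t\Big[S(J)+\sum_{r\in\max J}(S_r)_-\Big]-t^2\bar\phi^2(J).$$

Here $ES_r=0$ and $E(nS_r)^2=2n/(n-1)$. Also $E(nS_r)^4\le K$, because $|nS_r|\le n\bar\phi_r^2+2a^2$ and $\phi_r$ is bounded and centered. By Hölder's inequality $E(nS_r)_-=\frac12E|nS_r|\ge c_1$ for some $c_1\in(0,1]$. Thus $n\,\mathrm{MISE}\ge2tc_1w-t^2k$. Take $t=c_1w/k$. ∎

## 4. Continuous Data in Several Variables

In this chapter $P_\infty=\{0,1,2,\dots\}^d\setminus\{0\}$, ordered coordinatewise, and $|r|:=\sum_ir_i$.

### 4.1 The Largest Possible Dimension

**LEMMA 4.1**

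Let $d\ge1$.

(i) For every finite lower set $P$ and $0<\eta\le1$, $\omega(\eta)\le(3e/\eta)^{d-1}$.

(ii) For every $k\ge1$ there is a lower set $J_k$ with $|J_k|\le k$ and $|\max J_k|\ge k^{1-1/d}/4$.

**PROOF**

(i) The case $d=1$ is clear, so let $d\ge2$. Distinct maximal elements of a lower set $J$ lie on distinct lines parallel to the $i$th axis, and the line through $r$ contains at least $r_i$ points of $J$. Summing over $i$ gives $\sum_{r\in\max J}|r|\le d|J|$. So at most $\eta|J|$ maximal elements have $|r|>d/\eta$.

The others are determined by their first $d-1$ coordinates. Their number is at most $\binom{\lfloor d/\eta\rfloor+d-1}{d-1}\le(3e/\eta)^{d-1}$.

(ii) Let $j\ge0$ be the largest integer with $s_j:=\binom{j+d}d\le(k+1)/2$. Then $(1+j/d)^d\le s_j\le k$. Hence the number of points with $|r|=j+1$ is
$$\frac{s_{j+1}}{1+(j+1)/d}\ge\frac{k/2}{2k^{1/d}} .$$
To the set $\{0<|r|\le j\}$ add as many of these points as the bound $k$ allows. There is room for at least $(k+1)/2$ of them. ∎

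Let $\nu$ be Lebesgue measure on $[0,1]^d$. List the integers as $z(0),z(1),\dots=0,1,-1,2,-2,\dots$, and apply $z$ to each coordinate of $r$. The real trigonometric system is

$$\phi_r(x):=\sqrt2\cos\big(2\pi\,z(r)\cdot x-\pi/4\big).$$

Here $a=\sqrt2$ and $\nu(|\phi_r|\le s)\le s$. Taking $s=1/(2B)$ shows that every density $f\le B$ lies in $\mathcal F$ with $b=1/(8B^2)$. Thus the constants of chapter 3 depend on $B$ alone, and not on $d$.

Let $R^*_\infty$ be the infimum of the risk over all finitely supported policies on $P_\infty$.

**THEOREM 4.2**

Use the trigonometric system, let $d=d_n$, and fix $B\ge3/2$ and $0<\beta<1$. Let $\mathcal G_n$ be the class of densities with $f\le B$ and $R^*_\infty\le n^{-\beta}$. Estimators with

$$\sup_{\mathcal G_n}\,(\mathrm{MISE}-R^*_\infty)=o(n^{-\beta})$$

exist if and only if $d_n=o(\log n)$. In that case a policy $\hat\alpha^\varepsilon$, with $\varepsilon$ and $P$ depending only on $n$ and $d$, satisfies
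$$\mathrm{MISE}\le(1+o(1))R^*_\infty+n^{-1+o(1)}\qquad\text{uniformly on }\mathcal G_n .$$

**PROOF**

Suppose that $d=o(\log n)$. Take $\varepsilon=d/\log n$ and $P=\{r\ne0:\prod_i(1+r_i)\le k_n\}$, where $k_n$ is the largest integer for which $|P|\log n\le n$. For every $\delta>0$ and every $k$,

$$\#\Big\{r:\prod_i(1+r_i)\le k\Big\}\le k^{1+\delta}\Big(\sum_{j\ge1}j^{-1-\delta}\Big)^d=k^{1+\delta}n^{o(1)} .$$

Therefore $k_n=n^{1-o(1)}$. Note that $P$ contains every lower set with fewer than $k_n$ elements.

Let $\alpha$ be a finitely supported policy with $R(\alpha)\le2n^{-\beta}$, and put $\alpha'=(\alpha-\varepsilon)_+/(1-\varepsilon)$. Since $\alpha'\le\alpha$ and $1-\alpha'\le(1-\alpha)/(1-\varepsilon)$, it follows that $R(\alpha')\le R(\alpha)/(1-\varepsilon)^2$. By (2.3.2) the support of $\alpha'$ has at most $Kn^{1-\beta}/\varepsilon^2$ elements, so it lies in $P$ for large $n$. Thus $R^*\le R^*_\infty/(1-\varepsilon)^2$.

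By Lemma 4.1(i), the remainder in Theorem 3.1 is at most $(K/\varepsilon)^{3d}/n=n^{-1+o(1)}$. This proves the upper bound.

Conversely, suppose that $d\ge\delta\log n$ along a subsequence. Take $k=\lfloor n^{1-\beta}/40\rfloor$ and $P=J_k$. Then $|\max J_k|\ge e^{-1/\delta}k/4$, and Theorem 3.2 applies for large $n$. Since $R^*_\infty\le R^*$, it supplies a density in $\mathcal G_n$ at which the excess risk is at least a fixed multiple of $n^{-\beta}$. ∎

### 4.2 The Optimal Remainder in Fixed Dimension

Now fix $d\ge2$, and allow the constants to depend on $d$. Let $P$ be any finite lower set of $P_\infty$, and let the system be any one satisfying (2.1.1). Put $\Lambda:=(\log n)^{d+3}$. Let $(\hat\varepsilon,\hat\alpha)$ minimize

$$A_2(\alpha)+2\varepsilon\sum_r\alpha_rV_r+\frac{\Lambda^d\varepsilon^{1-d}}n$$

over $0<\varepsilon\le1$ and all policies. Thus $\hat\alpha=\hat\alpha^{\hat\varepsilon}$, and the inflation is chosen by the data.

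**THEOREM 4.3**

Assume (2.1.1), with $d\ge2$ fixed.

(i) For all $f\in\mathcal F$,
$$\mathrm{MISE}(\hat\alpha)\le R^*+\frac Kn\big(\Lambda N^{1-1/d}+\Lambda^d\big).$$

(ii) Let $40\le N_0\le cn^{d/(d+1)}$, and let $P$ contain $J_{\lfloor N_0/40\rfloor}$. Every estimator has $\mathrm{MISE}\ge R^*+cN_0^{1-1/d}/n$ at some $f\in\mathcal F$ with $N\le N_0$.

(iii) For $d=2$ the unmodified policy $\hat\alpha^0$ also satisfies the bound in (i). For $d\ge3$ it does not: if $P=J_k$ with $k=\lfloor n/\log n\rfloor$ and $f\equiv1$, then $R^*=0$ and $\mathrm{MISE}(\hat\alpha^0)\ge ck^{1-2/d}/n$.

The proof uses the following lemma, which is proved in Appendix 3.

**LEMMA 4.4**

With probability at least $1-Kn^{-11}$, every minimizer $\alpha$ of (2.2.1), for every $0\le\varepsilon\le1$, satisfies

$$Z(\alpha)\le K(\log n)^{d+2}\Big[1+\int_0^1|I_t|^{1-1/d}dt+\sqrt{nR(\alpha)}\Big].$$

**PROOF OF THEOREM 4.3**

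Both $\mathcal E$ and $|C_\varepsilon|$ are always at most $Kn^2$. So the exceptional event of Lemma 4.4 adds at most $K$ to the expectations below, and $n$ may be assumed large.

(i) Write $\mathcal E,Q,Z$ for the values at $\hat\alpha$. By Jensen's inequality and (2.3.2), $\int|I_t|^{1-1/d}dt\le K(1+Q^{1-1/d})$. For large $n$, Lemma 4.4 and the weighted arithmetic-geometric mean inequality give

$$6Z\le\Lambda\big(1+Q^{1-1/d}+\sqrt{\mathcal E}\big)\le\hat\varepsilon Q+\Lambda^d\hat\varepsilon^{1-d}+\Lambda(1+\sqrt{\mathcal E}).$$

For any fixed $\varepsilon\in(0,1]$, minimality gives
$$C_{\hat\varepsilon}(\hat\alpha)+\Lambda^d\hat\varepsilon^{1-d}\le C_\varepsilon(\alpha^*)+\Lambda^d\varepsilon^{1-d}.$$
Hence, by Lemma 2.2,

$$E\mathcal E\le N+2\varepsilon N+\Lambda^d\varepsilon^{1-d}+K\Lambda\big(1+\sqrt{E\mathcal E}\big).$$

Take $\varepsilon=\min(1,\Lambda N^{-1/d})$. The second and third terms then add up to at most $3(\Lambda N^{1-1/d}+\Lambda^d)$. Solving the quadratic inequality shows that $E\mathcal E\le K(N+\Lambda^d)$. Since $d\ge2$, the last term is then also at most $K(\Lambda N^{1-1/d}+\Lambda^d)$.

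(ii) Apply Theorem 3.2 to $J_k$ with $k=\lfloor N_0/40\rfloor$. By Lemma 4.1(ii), its hypothesis holds when $k^{1+1/d}\le cn$.

(iii) Let $d=2$. Splitting the integral at $t=1/n$ and using the Cauchy–Schwarz inequality,
$$\int_0^1|I_t|^{1/2}dt\le1+\Big(\log n\sum_r\alpha_r^2\Big)^{1/2}.$$
With (2.3.2) and Lemma 4.4 this gives $Z\le K\Lambda(1+\sqrt{\mathcal E})$ at $\hat\alpha^0$. Lemma 2.2 then gives $E\mathcal E\le N+K\Lambda(1+\sqrt{E\mathcal E})$, and so $E\mathcal E\le N+K(\Lambda\sqrt N+\Lambda^2)$.

The statement for $d\ge3$ follows from Theorem 3.4 and Lemma 4.1(ii). ∎

## 5. Binary Data in Many Variables

Let $\nu$ be uniform on $\{-1,1\}^d$, and let $\phi_r(x):=\prod_{i\in r}x_i$ for nonempty sets $r$ of variables. Since $\phi_r^2=1$, every density $f\le B$ lies in $\mathcal F$.

If the terms are ordered by inclusion alone, the $d$ main effects form a lower set whose elements are all maximal. By Theorem 3.2, no remainder that is free of $d$ is then possible for small $\varepsilon$.

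Suppose instead that the variables are ranked. Write $r\preceq s$ if $r$ can be obtained from $s$ by deleting variables and by replacing variables with earlier ones. The kernels of Aitchison and Aitken (1976), whose multipliers are $\prod_{i\in r}\rho_i$, decrease in this order whenever $1\ge\rho_1\ge\rho_2\ge\dots\ge0$.

**THEOREM 5.1**

For the ranked order, $\omega(9/L)\le(L^2+1)^{6L}$ for every integer $L\ge1$ and every lower set $P$. Consequently $\hat\alpha^{\varepsilon/5}$ satisfies (3.3.1) for all $f\le B$ whenever $|P|\log n\le n$, with $D$ depending only on $\varepsilon$ and $B$.

**PROOF**

Regard $r$ as a set of positive integers. It consists of $q(r)$ runs of consecutive integers, each preceded by a gap; the first gap may be empty.

A *lowering* replaces the first element $i$ of a run by $i-1$, discarding it if $i=1$. A set $r$ has exactly $q(r)$ lowerings, and it is a lowering of at most $q(r)+1$ sets. A lowering changes $q$ by at most one. The maximal elements of a lower set $J$ are now divided into three classes.

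*Elements with $q(r)\ge3L$.* Start from such an $r$ and make $i<L$ successive lowerings, each chosen uniformly. Every set visited lies in $J$ and has at least $2L$ runs.

Compare this walk with the upward walk that undoes a uniformly chosen lowering at each step. The probability of a downward path is at most $(1+1/L)^L\le e$ times that of the reversed upward path. The upward walk is strictly increasing, so it visits $\max J$ at most once.

Sum over $r$ in the class, over $0\le i<L$, and over all paths. The downward probabilities add to $L$ times the size of the class. The upward probabilities add to at most $|J|$. So the class has at most $e|J|/L$ members.

*Elements with $q(r)<3L$ that have a run or gap longer than $L^2$.* For a long gap, move the element that follows it down by $s$ places. For a long run, move its first $s$ elements down by one place, discarding $0$. As $s$ ranges over $1,\dots,L^2$, either operation gives $L^2$ distinct sets $\mu\in J$, each with at most $3L$ runs.

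The set $r$ is recovered from $\mu$ in one of two ways. Either the last element of a run slides upward through vacant places, or the vacancy just before a run slides downward through occupied places, with $0$ counted as occupied. These moves form at most $6L$ chains starting at $\mu$, and each chain meets $\max J$ at most once. So the class has at most $6L|J|/L^2$ members.

*The remaining elements.* Each is described by $6L$ lengths in $\{0,\dots,L^2\}$.

Adding the three counts gives $|\max J|\le9|J|/L+(L^2+1)^{6L}$. The last assertion follows from Theorem 3.1. ∎

## Appendix 1. The Proof of Lemma 2.3

Suppose that a variable $W$ satisfies

$$Ee^{\theta W}\le e^{K\theta^2s}\qquad\text{for }|\theta|\le1/K.\tag{A.1.1}$$

Using $t_+\le e^{\theta t}/\theta$ with $\theta=\lambda/K$ gives

$$E\big[|W|-\lambda s-Kx/\lambda\big]_+\le(2K/\lambda)e^{-x}.\tag{A.1.2}$$

*The case of $v$.* The variable $v(H)$ is a centered average of $n$ independent variables, each with range of length at most $4a^2|H|$. Since $|H|\le n$, Hoeffding's lemma gives (A.1.1) with $s=|H|$. Sum (A.1.2) over $H$.

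*The empirical covariance.* The other two cases use the matrix Chernoff bound (Tropp, 2012). If $Y_i$ are independent nonnegative definite $m\times m$ matrices with operator norms $\|Y_i\|\le\rho$ and $\|\sum EY_i\|\le\mu$, then

$$\Pr\Big(\big\|\textstyle\sum Y_i\big\|\ge t\Big)\le m\exp\{((e-1)\mu-t)/\rho\}.$$

Apply this to $Y_i=\psi(X_i)\psi(X_i)^{\mathsf T}$, with $\rho=4a^2m$ and $\mu=Bn$. Put $\kappa^2:=2B+60a^2$. Since $n/m\ge\log n$, the event

$$\Omega:=\Big\{\sum_i\langle h,\psi(X_i)\rangle^2\le\kappa^2n|h|^2\ \text{ for all }h\in\mathbb R^m\Big\}$$

has probability at least $1-n^{-14}$.

Let $F(\zeta)$ be the maximum in the lemma. It is a convex function of $\zeta$, and $0\le F(\zeta)\le\sum_r|\zeta_r|$. Let $\epsilon_i$ be independent random signs.

*The case of $y$.* By symmetrization, $EF(y)\le EF(\tilde y)$, where $\tilde y_r=2\gamma_r\sum_i\epsilon_i\psi_r(X_i)$. Given a sample in $\Omega$, the sum $\tilde y(H)$ satisfies (A.1.1) with $s=n\gamma^2(H)$. Apply (A.1.2) conditionally and sum over $H$. Off $\Omega$ use $F(\tilde y)\le Kn^2$.

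*The case of $u$.* Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $\xi',\xi''$ be the means of $\psi$ over the two parts. Then $u_r$ is the average of $n\xi_r'\xi_r''$ over all such splits.

Jensen's inequality, followed by symmetrization of each part in turn, gives $EF(u)\le EF(\tilde u)$. Here $\tilde u_r=4n\tilde\xi_r'\tilde\xi_r''$, and $\tilde\xi',\tilde\xi''$ are the means of $\epsilon_i\psi(X_i)$ over the parts of one fixed split.

Given a sample in $\Omega$, the vectors $\sqrt n\tilde\xi'$ and $\sqrt n\tilde\xi''$ are independent. Each part has at least $n/3$ points. So the moment generating function of each vector is at most that of $3\kappa G$, where $G$ is standard normal in $\mathbb R^m$. Replacing the two vectors one after the other by independent normal vectors gives, for $36\kappa^2|\theta|<1$,

$$E\big[e^{\theta\tilde u(H)}\mid X_1,\dots,X_n\big]\le E\exp\Big(36\kappa^2\theta\sum_{r\in H}G_rG_r'\Big)=\big(1-(36\kappa^2\theta)^2\big)^{-|H|/2}.$$

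This implies (A.1.1) with $s=|H|$. Conclude as before, using $F(\tilde u)\le Kn^2$ off $\Omega$. ∎

## Appendix 2. The Proof of Theorem 3.2

Let $\theta_r$, $r\in J$, be independent $N(0,1/n)$ variables. Put $g:=\sum_{r\in J}\theta_r\phi_r$ and $\chi(x):=\frac14\tanh4x$, and define

$$f_\theta:=1+\chi(g)-\int\chi(g)\,d\nu .$$

This is a density with values in $[1/2,3/2]$. The function $f_\theta-1$ is odd in $\theta$, and $\|f_\theta-1\|\le\|g\|$.

Put $h:=f_\theta-1-g$. Since $|\chi(x)-x|\le6|x|^3$ and $g(x)$ is normal with variance at most $a^2k/n$,

$$E\|g\|^2=k/n,\qquad E\|h\|^2\le K(k/n)^3.\tag{A.2.1}$$

The required density will be found among those with $\|g\|^2\le40k/n$. For these the zero policy shows that $R^*\le40k/n$. Projecting the estimator $\hat f$ onto the ball $\|\hat f-1\|^2\le40k/n$ cannot increase its error at such a density. So assume that $\hat f$ lies in this ball.

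*The average risk of the estimator.* The derivative of $f_\theta$ in $\theta_r$ is
$$\partial_rf_\theta=\chi'(g)\phi_r-\int\chi'(g)\phi_r\,d\nu .$$
It is even in $\theta$, is bounded by $2a$, and has norm at most one. Write $1/f=1-(f-1)+(f-1)^2/f$. The middle term is odd in $\theta$, so

$$E\int\frac{(\partial_rf_\theta)^2}{f_\theta}\,d\nu\le1+\frac{8a^2k}n .$$

Now use the van Trees argument (Gill and Levit, 1995). Let $\hat\theta_r:=\int\hat f\phi_r\,d\nu$, and let $T_r$ be the derivative in $\theta_r$ of the log joint density of $\theta$ and the sample. Integration by parts gives $E(\hat\theta_r-\theta_r)T_r=1$, and the last display gives $ET_r^2\le2n+8a^2k$. Hence $E(\hat\theta_r-\theta_r)^2\ge1/(2n+8a^2k)$.

By Bessel's inequality, $nE\|\hat f-1-g\|^2\ge k/2-Kk^2/n$. Also $E\|\hat f-1-g\|^2\le Kk/n$. So (A.2.1) and the Cauchy–Schwarz inequality give

$$nE\|\hat f-f_\theta\|^2\ge k/2-Kk^2/n.\tag{A.2.2}$$

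*The average risk of the best policy.* Let $\alpha$ be $1/2$ on $J$, except at the maximal elements with $n\theta_r^2<1/3$, and $0$ elsewhere. This is a policy, and it is even in $\theta$. Under $f_\theta$,

$$nR^*\le nR(\alpha)\le\sum_{r\in J}\Big[(1-\alpha_r)^2n\theta_r^2+\alpha_r^2\int\phi_r^2f_\theta\,d\nu\Big]+n\big(2\|g\|\|h\|+\|h\|^2\big).$$

By oddness, $\int\phi_r^2f_\theta\,d\nu$ may be replaced by $1$ when expectations are taken. A nonmaximal term then has mean $1/2$. A maximal term has mean
$$\tfrac12-\tfrac14E(1-3G^2)_+\le\tfrac12-\tfrac1{16},$$
where $G$ is standard normal. To check the last inequality, bound the normal density below by its value at $1/\sqrt3$. Since $k\le n$, it follows that

$$nER^*\le k/2-w/16+Kk^2/n.\tag{A.2.3}$$

*Conclusion.* By (A.2.2) and (A.2.3), the prior mean of $n(\mathrm{MISE}-R^*)$ is at least $w/16-Kk^2/n$.

On the event $n\|g\|^2>40k$ this quantity is at most $4n\|g\|^2$. The variable $n\|g\|^2$ is chi-square with $k$ degrees of freedom, so the event contributes at most
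$$4k\Pr(\chi^2_{k+2}>40k)\le4k\,2^{k/2+1}e^{-10k}<1/80 .$$

The complementary event therefore contributes at least $w/20-Kk^2/n$. This exceeds $w/40$ when $k^2\le cnw$ with $c$ small. Some $\theta$ in that event gives the required density. ∎

## Appendix 3. The Proof of Lemma 4.4

Write $\ell:=\log n$. The level sets are cut into dyadic boxes, as is usual in discrepancy bounds. Large coefficients near the boundary of a level set are then controlled by (2.2.3).

*Cells.* For $j\ge0$, cut each integer interval $[2^p-1,\,2^{p+1}-1)$, $p\ge0$, into $2^{\min(p,j)}$ equal intervals. A product of $d$ such intervals is a *$j$-cell*. Each $j$-cell has at most $2^d$ children among the $(j+1)$-cells, and the origin is a $0$-cell.

The coordinates of points of $P$ are at most $m$. So at most $K\ell^d$ of the $0$-cells meet $P$, and the $j$-cells meeting $P$ are singletons once $j\ge K\ell$.

The cells have at most $Kn$ distinct nonempty intersections $H$ with $P$. Apply Lemma 2.3 to these sets, with $x_H=15\ell$ and each $\lambda=2^{-i}\in[1/n,1]$. By Markov's inequality, all the resulting maxima are at most one with probability at least $1-Kn^{-11}$. Choosing $\lambda$ of order $(1+s(H))^{-1/2}$ gives, on this event,

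$$|u(H)|+|v(H)|\le K\ell\sqrt{|H|},\qquad|y(H)|\le K\ell\big(1+\sqrt{n\gamma^2(H)}\big).\tag{A.3.1}$$

Singletons are cells, so (2.3.1) also gives $n(\bar\phi_r-\gamma_r)^2\le K\ell$ for all $r$. Combined with (2.2.3), this shows that for every lower set $I'\supset I_t$,

$$n\gamma^2(I'\setminus I_t)\le K\ell\,|I'\setminus I_t|/(1-t).\tag{A.3.2}$$

*Cut cells.* Fix $t$, and put $I:=I_t\cup\{0\}$ and $k:=|I|$. Call a cell *cut* if it meets both $I$ and its complement in the lattice. Let $M_j$ be the number of cut $j$-cells, and let $W_j\ge M_j$ be their total size.

If $r$ lies in a $0$-cell that meets $I$, then $\lfloor r/2\rfloor\in I$. Hence these $0$-cells have total size at most $2^dk$.

Within one $0$-cell the $j$-cells form a grid of congruent boxes. Call a coordinate *active* if the boxes have side greater than one in it; the grid then has $2^j$ boxes in that direction. If no coordinate is active, no box is cut.

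Otherwise consider the diagonals of the grid that advance one step in every active coordinate. Each point of a later box on a diagonal lies above each point of an earlier one. So a diagonal contains at most one cut box. Every diagonal begins at a box that is first in some active coordinate. Thus at most a fraction $d2^{-j}$ of the boxes are cut, and

$$W_j\le K2^{-j}k,\qquad M_j\le K2^{-j}\min(\ell^d2^{jd},k)\le K\ell^d\,2^jk^{1-2/d}.$$

The last step uses $\min(x,k)\le x^{2/d}k^{1-2/d}$, which is valid for $d\ge2$. Consequently

$$M_j\le\sqrt{M_jW_j}\le K\ell^{d/2}k^{1-1/d}.\tag{A.3.3}$$

*Summation.* Each point of $P$ lies in a first uncut cell. The intersections of these cells with $P$ partition both $I_t$ and $P\setminus I_t$. Each such cell is a $0$-cell or a child of a cut $j$-cell with $j\le K\ell$. For each $j$ the children number at most $2^dM_j$ and have total size at most $W_j$. By (A.3.1), (A.3.3) and the Cauchy–Schwarz inequality,

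$$|u(I_t)|+|v(I_t)|\le K\ell\Big(\sqrt{\ell^dk}+\sum_j\sqrt{M_jW_j}\Big)\le K\ell^{d+2}k^{1-1/d}.$$

For $y$, let $I'$ be the intersection of $P$ with the union of the $j$-cells that meet $I$. This is a lower set, because the cells form a product partition. It contains the parts of the cut $j$-cells that lie in $P$, and $|I'\setminus I_t|\le W_j$.

By (A.3.1) and (A.3.2), the children of cut $j$-cells contribute at most
$$K\ell\Big(M_j+\sqrt{\ell M_jW_j/(1-t)}\Big)$$
to $|y(P\setminus I_t)|$. Summing over $j$ and adding the $0$-cells,

$$|y(P\setminus I_t)|\le K\ell^{d+2}\frac{k^{1-1/d}}{\sqrt{1-t}}+K\ell^{1+d/2}\sqrt{n\gamma^2(P\setminus I_t)} .$$

*Integration.* The size $k=1+|I_t|$ decreases in $t$ while $(1-t)^{-1/2}$ increases. Chebyshev's integral inequality therefore gives
$$\int_0^1\frac{k^{1-1/d}}{\sqrt{1-t}}\,dt\le2+2\int_0^1|I_t|^{1-1/d}dt .$$

Next,
$$\int_0^12(1-t)\,n\gamma^2(P\setminus I_t)\,dt=n\sum_r(1-\alpha_r)^2\gamma_r^2\le nR(\alpha),$$
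and $\gamma^2(P)\le B$. Splitting at $t=1-1/n$ and using the Cauchy–Schwarz inequality,

$$\int_0^1\sqrt{n\gamma^2(P\setminus I_t)}\,dt\le K+\sqrt{\ell\,nR(\alpha)} .$$

Together these bounds prove the lemma. ∎
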